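# A SHORT PROOF OF THE UNIFORM RECOVERY CONDITION FOR WEIGHTED $\ell_{2,p}-\alpha\ell_{2,q}$ MINIMIZATION BY ROUNDING TWO BLOCKS AT A TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Wan obtained a block restricted isometry condition under which weighted $\ell_{2,p}-\alpha\ell_{2,q}$ minimization stably recovers non-strictly block $k$-sparse signals. We give a short, self-contained proof of their theorem, with the same parameter range and the same constants. The proof rests on one observation: the restricted isometry property makes $(1+\delta)\|v\|_2^2-\|Av\|_2^2$ convex in every pair of blocks, and this suffices to pass inequalities from sparse vectors to general ones. No convex decomposition, averaging identity or comparison between isometry constants of large orders is needed. The argument also lowers the noise constant and, for $p<1$ and high orders, weakens the recovery condition.

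*Mathematics subject classification:* 94A12, 90C26.

*Key words:* Compressed sensing, Block restricted isometry property, Weighted nonconvex minimization, Robust null space property, Pipage rounding.

## 1. Introduction

Compressed sensing seeks to reconstruct $x\in\mathbb R^n$ from

$$y=Ax+z,\tag{1.1}$$

where $A\in\mathbb R^{N\times n}$ has few rows and $z$ is noise. Here $x$ is divided into consecutive blocks $x[1],\dots,x[m]$ with lengths $\mathcal I=\{d_1,\dots,d_m\}$. Its block support is $\operatorname{supp}[x]=\{i:x[i]\ne0\}$, and it is block $k$-sparse if this set has at most $k$ elements. For $a>0$ and weights $\mathrm w_i\ge0$, write

$$\|x\|_{2,a}^a=\sum_i\|x[i]\|_2^a,\qquad \|x\|_{2,a,\mathrm w}^a=\sum_i\mathrm w_i^a\|x[i]\|_2^a,\qquad \|x\|_{2,\infty}=\max_i\|x[i]\|_2 .$$

**Definition 1.1 ([4]).** *For a positive integer $l$, the block restricted isometry constant $\delta_{l|\mathcal I}$ is the least $\delta\ge0$ such that all block $l$-sparse $v$ satisfy*

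$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2.\tag{1.2}$$

Eldar and Mishali [4] showed that $\ell_{2,1}$ minimization succeeds when $\delta_{2k|\mathcal I}<\sqrt2-1$. For $\ell_1$ minimization, Cai and Zhang [3] found the condition $\delta_{tk}<\sqrt{(t-1)/t}$, which is sharp for $t\ge4/3$, and Li and Chen [7] extended it to blocks. Zhang and Li [10] adapted the method of [3] to $\ell_p$ minimization, and block versions appear in [6, 12]. Several support estimates with different weights were treated by Needell, Saab and Woolf [9] and by Ge and Chen [5].

Liu and Wan [8] combined these settings. Let $x_{\max(k)}$ retain the $k$ blocks of $x$ of largest Euclidean norm, and put $x_{-\max(k)}=x-x_{\max(k)}$ and $T_0=\operatorname{supp}[x_{\max(k)}]$. The prior information takes the following form.

**(H)** The sets $\tilde T_1,\dots,\tilde T_L\subseteq\{1,\dots,m\}$ are disjoint, $|\tilde T_j|=\rho_jk$ and $|T_0\cap\tilde T_j|=\nu_j|\tilde T_j|$. The weight $\mathrm w_i$ is $w_j$ on $\tilde T_j$ and is $1$ outside these sets. The sets are numbered so that $1=w_0\ge w_1\ge\dots\ge w_L\ge w_{L+1}=0$.

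The numbering is the convention of [8]; see Remark 3.2. Given a noise set $\mathcal B$, the estimator is

$$\hat x\in\arg\min_{v\in\mathbb R^n}\big\{\|v\|_{2,p,\mathrm w}^p-\alpha\|v\|_{2,q,\mathrm w}^p:\ y-Av\in\mathcal B\big\},\tag{1.3}$$

where $(\alpha,p,q)\in[0,1]\times(0,1]\times[1,2]\setminus\{(1,1,1)\}$.

The main result of [8], its Theorem 3.1, bounds $\|\hat x-x\|_{2,q}$ under a condition on $\delta_{tk|\mathcal I}$. Its proof follows [3, 10]. A polytope lemma represents the tail of the error as a convex combination of sparse vectors. These vectors and their pairwise differences enter a quadratic identity, and the resulting inequality is optimized and solved. The differences may occupy more than $tk$ blocks, so two further lemmas are needed to compare isometry constants. The other proofs we know of such thresholds also use the convex decomposition, including the recent treatment of $p=1$ by R.Y. Zhang [11].

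We replace these steps by a maximum principle for functions that are convex in each pair of blocks. Its proof is the pipage rounding step of Ageev and Sviridenko [1]. We keep three ingredients of the earlier work: moving the large tail blocks into the head [3], measuring the remaining tail by $\|v\|_{2,2-p}^{2-p}$ [6, 10, 12], and the weighted cone inequality [5, 8, 9]. What we add is the use of pairwise convexity and the resulting proof of Lemma 2.2. No result of these papers is assumed.

Section 2 fixes the notation and states three lemmas. Section 3 states the recovery theorems, and Section 4 concludes. The proofs are in Appendices A–E.

## 2. Terminologies and Lemmas

For a set $S$ of block indices, $v_S$ agrees with $v$ on the blocks in $S$ and vanishes elsewhere. We call $F:\mathbb R^n\to\mathbb R$ *pairwise convex* if it is convex on every line whose direction is block $2$-sparse.

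**Lemma 2.1.** *Let $0<p\le1$ and $\kappa\ge0$, let $l\ge0$ be an integer, and suppose that $\|v\|_{2,\infty}\le1$ and $\|v\|_{2,p}^p\le l$. Suppose that $F$ is pairwise convex and that $F(\phi)\le\kappa\|\phi\|_2^2$ for every block $l$-sparse $\phi$ with $\operatorname{supp}[\phi]\subseteq\operatorname{supp}[v]$. Then*

$$F(v)\le\kappa\|v\|_{2,2-p}^{2-p}.$$

For convex $F$, this would follow from the polytope lemma of [6, 10, 12] and Jensen's inequality. The gain is that pairwise convexity is enough, because (1.2) supplies it directly. This leads to the following robust null space property.

**Lemma 2.2.** *Let $0<p\le1$, let $r,s$ be positive integers, and suppose that $\delta=\delta_{r+s|\mathcal I}<1$. Put*

$$\eta_0=\frac1{\sqrt{1-\delta}},\qquad \beta_0=\sqrt{\frac{p\delta}{1-\delta}}\left[\frac{(2-p)\delta}{(1+\delta)s}\right]^{\frac1p-\frac12}.$$

*Then every $h\in\mathbb R^n$ and every set $K$ of at most $r$ block indices satisfy*

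$$\|h_K\|_2\le\eta_0\|Ah\|_2+\beta_0\|h_{K^c}\|_{2,p}.\tag{2.1}$$

To state the theorem of [8] with its original constants, we use the abbreviations in Table 2.1, where $t>d$. The parameter $c$ of [8] equals $(1-b)/2$.

Table 2.1: Symbols and notations.

| Notation | Definition |
|---|---|
| $\lambda_j$, $1\le j\le L+1$ | $w_{j-1}^p-w_j^p$ |
| $n_j$, $1\le j\le L+1$ | $1+\sum_{i=j}^L(1-2\nu_i)\rho_i$, so that $n_{L+1}=1$ |
| $\sigma$ | $\big(\sum_{j=1}^{L+1}\lambda_jn_j^{1-p/2}\big)^{2/(2-p)}$ |
| $d$ | $1$ if $w_1=\dots=w_L=1$, and $\max_{1\le j\le L+1}n_j$ otherwise |
| $r,\ s$ | $dk,\ (t-d)k$ |
| $\mu$ | $\max\{1,(3t-4d)/t\}$ |
| $b$ | $\sqrt{\mu^2p^2/4+1-p}-\mu p/2$ |
| $g$ | $(1+2\mu b+b^2)/(2-p)$ |
| $\Theta$ | $\sigma^{1-p/2}+2^{p/q}d^{1-p/2}\alpha/(r^{1-p/q}-\alpha)$ |

By (H), $r$ is an integer. The order $tk$ is an integer as in Definition 1.1, and hence so is $s$. For $\delta=\delta_{tk|\mathcal I}<1$, the constants (2.8) and (2.9) of [8] are

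$$\eta=\sqrt{1+\delta}\,\max\left\{\frac1{1-b\delta},\frac{1+(1-2b)\delta}{1-\delta^2}\right\},$$

$$\beta=\delta^{\frac1p}\Big(\frac p{1-\delta^2}\Big)^{\frac12}\Big(\frac{b+\mu p}{1+\mu\delta}\Big)^{\frac1p-1}\Big(\frac gs\Big)^{\frac1p-\frac12}.$$

Setting $\mu=1$ gives $b=1-p$, $g=2-p$ and $\beta=\beta_0$. The last lemma serves only to compare the two pairs of constants.

**Lemma 2.3.** *We have $\eta_0\le\eta$ and $\beta_0\le\beta$. The second inequality is strict if $\delta>0$, $p<1$ and $\mu>1$.*

## 3. Main Results

We begin with $\ell_2$-bounded noise. Part (i) below is Theorem 3.1 of [8], and part (ii) comes from the same proof.

**Theorem 3.1.** *Consider (1.1) with $\|z\|_2\le\epsilon\le\varepsilon$. Let $(\alpha,p,q)$ be as in (1.3), let $k\in\{1,\dots,m\}$ with $k\ne\alpha$, and assume* **(H)**.

*(i) Suppose that, for some $t>d$,*

$$\delta:=\delta_{tk|\mathcal I}<\delta^*,\tag{3.1}$$

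*where $\delta^*$ is the unique positive solution $\xi$ of*

$$\Big(\frac1{\xi^2}-1\Big)\Big(\frac1\xi+\mu\Big)^{\frac2p-2}=p\,(b+\mu p)^{\frac2p-2}\Big(\frac g{t-d}\Big)^{\frac2p-1}\Theta^{\frac2p}.\tag{3.2}$$

*Then every minimizer of (1.3) with $\mathcal B=\{e:\|e\|_2\le\varepsilon\}$ satisfies*

$$\|\hat x-x\|_{2,q}\le C_1(\varepsilon+\epsilon)+C_2\|x_{-\max(k)}\|_{2,p,\mathrm w},\tag{3.3}$$

*where*

$$C_1=2^{\frac1p-1}\Big(\frac\Lambda D\Big)^{\frac1p}\eta,\qquad C_2=2^{\frac2p-1}\Big(\frac{\Lambda\beta^p+\Gamma}D\Big)^{\frac1p},$$

$$\Lambda=2^{p/q}r^{1-p/2},\qquad\Gamma=1-(\sigma k)^{1-p/2}\beta^p,\qquad D=\Gamma\,(r^{1-p/q}-\alpha)-\alpha\Lambda\beta^p .$$

*(ii) For every $t>d$, assertion (i) remains true when $\mu$ is replaced by $1$ throughout and $\eta$ is replaced by $\eta_0$.*

**Remark 3.1.** In part (ii), equation (3.2) reduces to

$$\Big(\frac1\xi-1\Big)\Big(\frac1\xi+1\Big)^{\frac2p-1}=p\Big(\frac{2-p}{t-d}\Big)^{\frac2p-1}\Theta^{\frac2p}.$$

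For $\delta<1$, condition (3.1) says that $\beta^pk^{1-p/2}\Theta<1$, as shown in Appendix D. By Lemma 2.3, the threshold in (ii) is therefore strictly larger than that of [8] whenever $p<1$, $t>2d$ and $\Theta>0$. For $p=1$, $\alpha=0$ and unit weights, it is the threshold $\sqrt{(t-1)/t}$ of [3, 7].

**Remark 3.2.** The decreasing order of the weights is stated in [8, Remark 3.4] and used in [8, (F.1)]. It excludes no weight vector, but $\sigma$ must be computed in this order.

To see why, take scalar blocks, $p=1$, $\alpha=0$, $k=t=2$ and no noise. Let

$$x=(1,4,0,0,0,0)^{\mathsf T},\qquad \psi=(0,4,1,1,1,1)^{\mathsf T},\qquad A^{\mathsf T}A=\tfrac{40}{21}\big(I-\tfrac1{20}\psi\psi^{\mathsf T}\big),$$

so that $\delta_4=19/21$. The increasing numbering $\tilde T_1=\{1\}$, $\tilde T_2=\{2\}$, $w_1=0$, $w_2=1$ would give $\sigma=(1-2^{-1/2})^2$ and $\delta^*>0.95>\delta_4$. Yet $x-\psi$ is a minimizer.

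**Remark 3.3.** One may allow non-integer $tk$ by reading the order as $\lceil tk\rceil$. Since $\beta_0$ is nonincreasing in $s$, it suffices to apply Lemma 2.2 with $\lceil s\rceil$.

The results for the other two noise settings, Theorems 3.2 and 3.3 of [8], follow from the same estimates.

**Theorem 3.2.** *Keep the assumptions and constants of either part of Theorem 3.1, except for the noise model. For $\theta\in(0,1)$, put*

$$c_1=(1+3^{\frac1p-1})r^{1-\frac1q}+(3/r)^{\frac1p-1}\alpha^{\frac1p},\qquad c_2=2^{\frac1p}(3/r)^{\frac1p-1},$$

$$C_3=c_1(C_1/\theta)^2,\qquad C_4=\max\{C_2/(1-\theta),\,c_2/c_1\}.$$

*If $\|A^{\mathsf T}z\|_{2,\infty}\le\epsilon\le\varepsilon$ and $\mathcal B=\{e:\|A^{\mathsf T}e\|_{2,\infty}\le\varepsilon\}$, then every minimizer of (1.3) satisfies*

$$\|\hat x-x\|_{2,q}\le C_3(\varepsilon+\epsilon)+C_4\|x_{-\max(k)}\|_{2,p,\mathrm w}.$$

*If $\|\cdot\|_\infty$ replaces $\|\cdot\|_{2,\infty}$ in both noise conditions, the bound holds with $C_3\sqrt{\max_id_i}$ in place of $C_3$.*

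## 4. Conclusions

The recovery theorem of Liu and Wan follows from the weighted cone inequality and the null space estimate (2.1). That estimate comes from two immediate consequences of the restricted isometry property, extended to general vectors by rounding two blocks at a time. Since the rounding uses (1.2) only on block $2$-sparse directions, the loss factor $\mu$ of [8] does not arise.

## Appendix A

*Proof of Lemma 2.1.* Let $J=\operatorname{supp}[v]$, $a_i=\|v[i]\|_2$ and $P=\{\pi\in[0,1]^J:\sum_i\pi_i\le l\}$. For $\pi\in P$, put

$$\phi_\pi=\sum_{i\in J}\pi_ia_i^{-p}\,v_{\{i\}},\qquad f(\pi)=F(\phi_\pi)-\kappa\sum_{i\in J}\pi_ia_i^{2-2p}.$$

We show that $f(\pi)\le0$ by induction on the number of non-integer coordinates of $\pi$. If there are none, then $\phi_\pi$ is block $l$-sparse and the last sum equals $\|\phi_\pi\|_2^2$, so the hypothesis applies.

If there are at least two, vary two of them as far as possible within $[0,1]$, keeping their sum fixed. If there is exactly one, let it run over $[0,1]$; this stays in $P$ because $l$ is an integer. In both cases we obtain a segment in $P$ through $\pi$ on which $f$ is convex, and both endpoints have fewer non-integer coordinates. Hence $f(\pi)\le0$.

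The choice $\pi_i=a_i^p$ lies in $P$ and gives $\phi_\pi=v$, which proves the lemma. □

## Appendix B

*Proof of Lemma 2.2.* We use only that (1.2) holds at order $r+s$ with the constant $\delta$. So we may assume $\delta>0$, the case $\delta=0$ following by a limit. If $h_{K^c}=0$, then (2.1) follows from (1.2). Otherwise, scale $h$ so that $\|h_{K^c}\|_{2,p}^p=s$, and put

$$K_1=\{i\notin K:\|h[i]\|_2>1\},\qquad u=h_{K\cup K_1},\qquad v=h-u,\qquad l=s-|K_1|.$$

Then $\|v\|_{2,\infty}\le1$ and $\|v\|_{2,p}^p\le l$. Write $U=\|u\|_2$ and $B=\beta_0s^{1/p}$. It suffices to prove $U\le\eta_0\|Ah\|_2+B$. We may therefore assume $\lambda:=B/U\in(0,1)$, and the goal becomes

$$\|Ah\|_2^2\ge(1-\delta)(1-\lambda)^2U^2.\tag{B.1}$$

*Step 1: sparse tails.* Put $\gamma=(1-p)\delta$ and define

$$\begin{aligned}
F_1(\phi)&=2\gamma(1+\delta)\|\phi\|_2^2-2\langle A(\lambda u+\phi),A(\lambda u+\gamma\phi)\rangle+(1-\delta^2)B^2,\\
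F_2(\phi)&=2\gamma(1+\delta)\|\phi\|_2^2-2\gamma\|A(u+\phi)\|_2^2+2\gamma(1-\delta)U^2.
\end{aligned}$$

Both have the quadratic part $2\gamma[(1+\delta)\|\phi\|_2^2-\|A\phi\|_2^2]$. This is nonnegative on block $2$-sparse vectors, since $r+s\ge2$. Hence $F_1$ and $F_2$ are pairwise convex.

Let $\phi$ be block $l$-sparse with $\operatorname{supp}[\phi]\subseteq\operatorname{supp}[v]$. Then $u$ and $\phi$ have disjoint block supports, with at most $r+s$ blocks in total. By (1.2), the principal submatrix of $A^{\mathsf T}A-I$ on these blocks has spectral norm at most $\delta$. For $y_1=\lambda u+\phi$ and $y_2=\lambda u+\gamma\phi$, it follows that

$$\begin{aligned}
2\langle Ay_1,Ay_2\rangle&\ge2\langle y_1,y_2\rangle-2\delta\|y_1\|_2\|y_2\|_2\\
&\ge2\langle y_1,y_2\rangle-\delta^2\|y_1\|_2^2-\|y_2\|_2^2
=(1-\delta^2)B^2+(2\gamma-\gamma^2-\delta^2)\|\phi\|_2^2 .
\end{aligned}$$

That is, $F_1(\phi)\le(\gamma+\delta)^2\|\phi\|_2^2$. The lower bound in (1.2) gives $F_2(\phi)\le4\gamma\delta\|\phi\|_2^2\le(\gamma+\delta)^2\|\phi\|_2^2$.

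*Step 2: the actual tail.* Put $\omega=(2-p)\delta/(1+\delta)$. For $a\ge0$, the weighted arithmetic–geometric mean inequality gives

$$(2-p)a^{2-p}\le2(1-p)\,\omega^{-1}a^2+p\,\omega^{\frac2p-2}a^p.$$

Multiply by $(2-p)\delta^2=\delta(1+\delta)\omega$ and sum over $a=\|v[i]\|_2$. Note that $\|v\|_{2,p}^p\le s$ and $p\delta(1+\delta)\omega^{2/p-1}s=(1-\delta^2)B^2$. Together with Lemma 2.1, this yields

$$F_j(v)\le(\gamma+\delta)^2\|v\|_{2,2-p}^{2-p}\le2\gamma(1+\delta)\|v\|_2^2+(1-\delta^2)B^2,\qquad j=1,2.$$

Cancelling terms, and using $1-\delta^2\le2(1-\delta)$ when $j=2$, we obtain

$$\langle A(\lambda u+v),A(\lambda u+\gamma v)\rangle\ge0,\tag{B.2}$$

$$\gamma\|Ah\|_2^2\ge(1-\delta)(\gamma-\lambda^2)U^2.\tag{B.3}$$

*Step 3: conclusion.* Let $\xi=\lambda/(2-\lambda)\in(0,1)$. If $\gamma>\xi$, then $1-\lambda^2/\gamma\ge1-\lambda^2/\xi=(1-\lambda)^2$, so (B.3) gives (B.1).

Now let $\gamma\le\xi$. The affine function $\zeta\mapsto\langle A(\lambda u+v),A(\lambda u+\zeta v)\rangle$ is nonnegative at $\zeta=\gamma$ by (B.2), and it is a squared norm at $\zeta=1$. So it is nonnegative at $\xi$. Since $\lambda u+v=h-(1-\lambda)u$ and $\lambda u+\xi v=\xi\,[h+(1-\lambda)u]$, this means

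$$\|Ah\|_2^2\ge(1-\lambda)^2\|Au\|_2^2.$$

Applying (1.2) to $u$ gives (B.1). □

## Appendix C

*Proof of Lemma 2.3.* The definition of $b$ and the inequality $\mu\ge1$ give

$$b(b+\mu p)=1-p,\qquad b+\mu p/2\ge1-p/2.\tag{C.1}$$

Thus $b+\mu p\ge1$ and $0\le b\le1-p$. The two entries of the maximum defining $\eta$ then have product at least $1/(1-\delta^2)$, so $\eta\ge\eta_0$.

If $\delta=0$, then $\beta=\beta_0=0$. Let $\delta>0$. The identity in (C.1) gives $g=1+\mu b$ and $(b+\mu p)g=\mu+b$. Hence

$$\frac\beta{\beta_0}=\left[\frac{(\mu+b)(1+\delta)}{(2-p)(1+\mu\delta)}\right]^{\frac1p-1}\left[\frac{1+\mu b}{2-p}\right]^{\frac12}.$$

Both brackets are at least $1$, because (C.1) implies

$$\frac{\mu+b}{2-p}\ge\frac{1+\mu}2\ge\frac{1+\mu\delta}{1+\delta},\qquad 1-p\le b(1-p+\mu p)\le\mu b .$$

When $\mu>1$, we have $(1+\mu)/2>(1+\mu\delta)/(1+\delta)$, so the first bracket exceeds $1$. □

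## Appendix D

*Proof of Theorem 3.1.* We prove both parts together. In part (ii), read $\mu=1$, $\eta=\eta_0$ and $\beta=\beta_0$.

*Step 1: the meaning of (3.1).* We have $r^{1-p/q}>\alpha$, since $\alpha=1$ forces $k\ge2$ and $p<q$. The left side of (3.2) decreases strictly from $+\infty$ to $0$ on $(0,1]$ and is negative afterwards, so $\delta^*\le1$. At $\xi=\delta\in(0,1)$, the right side divided by the left side equals $(\beta^pk^{1-p/2}\Theta)^{2/p}$. Thus (3.1) says that $\beta^pk^{1-p/2}\Theta<1$, which also holds if $\delta=0$. Consequently,

$$\Gamma>0,\qquad D=(r^{1-p/q}-\alpha)(1-\beta^pk^{1-p/2}\Theta)>0.$$

*Step 2: the cone inequality.* Let $h=\hat x-x$, and let $K$ index the $\min\{r,m\}$ largest blocks of $h$. Put

$$a_i=\|h[i]\|_2,\quad X=\|h_K\|_2,\quad H=\|h\|_{2,q},\quad\tau=\|x_{-\max(k)}\|_{2,p,\mathrm w},\quad R=2\tau^p+\alpha H^p.$$

The vector $x$ is feasible, and $\|x+h\|_{2,q,\mathrm w}^p\le\|x\|_{2,q,\mathrm w}^p+H^p$. Minimality of $\hat x$ and the triangle inequality for $\|\cdot\|_2^p$ on each block give

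$$\alpha H^p\ge\|x+h\|_{2,p,\mathrm w}^p-\|x\|_{2,p,\mathrm w}^p\ge\sum_{i\notin T_0}\mathrm w_i^pa_i^p-\sum_{i\in T_0}\mathrm w_i^pa_i^p-2\tau^p.$$

Let $V_j=\tilde T_j\cup\dots\cup\tilde T_L$, with $V_{L+1}=\emptyset$, and let $S_j$ be the symmetric difference of $T_0$ and $V_j$. The $\lambda_j$ are nonnegative and sum to $1$, and telescoping gives $1-\mathrm w_i^p=\sum_{j:\,i\in V_j}\lambda_j$. Therefore

$$\|h_{T_0^c}\|_{2,p}^p\le\sum_{i\in T_0}\mathrm w_i^pa_i^p+\sum_{i\notin T_0}(1-\mathrm w_i^p)a_i^p+R=\sum_{j=1}^{L+1}\lambda_j\|h_{S_j}\|_{2,p}^p+R.$$

Whenever $\lambda_j>0$, we have $|S_j|\le n_jk\le r$. So $\|h_{S_j}\|_{2,p}^p$ is at most $\|h_K\|_{2,p}^p$ and, by Hölder's inequality, at most $(n_jk)^{1-p/2}X^p$. Since $|T_0|\le|K|$, we conclude that

$$\|h_{K^c}\|_{2,p}^p\le\min\big\{\|h_K\|_{2,p}^p,\ (\sigma k)^{1-p/2}X^p\big\}+R.\tag{D.1}$$

*Step 3: the error bound.* Lemmas 2.2 and 2.3 give $X^p\le\eta^p\|Ah\|_2^p+\beta^p\|h_{K^c}\|_{2,p}^p$. By (D.1),

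$$\Gamma X^p\le\eta^p\|Ah\|_2^p+\beta^pR.\tag{D.2}$$

We may assume $h\ne0$. Let $M=(X/\sqrt r)^p$, so that $a_i^p\le M$ for $i\notin K$. Hölder's inequality gives $\|h_K\|_{2,p}^p\le rM$ and $\|h_K\|_{2,q}^q\le rM^{q/p}$. Using (D.1) again,

$$H^q\le M^{\frac qp-1}(2rM+R)\le(2^{\frac pq}M)^{\frac qp-1}(2^{\frac pq}rM+R)\le r\,\big(2^{\frac pq}M+R/r\big)^{\frac qp}.$$

Hence $r^{1-p/q}H^p\le\Lambda X^p+R$. Multiply by $\Gamma$, insert (D.2) and substitute $R=2\tau^p+\alpha H^p$. This gives

$$DH^p\le\Lambda\eta^p\|Ah\|_2^p+2(\Lambda\beta^p+\Gamma)\tau^p.$$

Convexity of $a\mapsto a^{1/p}$ now yields

$$H\le C_1\|Ah\|_2+C_2\tau.\tag{D.3}$$

Finally, $\|Ah\|_2\le\|A\hat x-y\|_2+\|z\|_2\le\varepsilon+\epsilon$, which proves (3.3). □

## Appendix E

*Proof of Theorem 3.2.* The noise model entered (D.1) and (D.3) only through the feasibility of $x$, so both remain valid. Let $M_1=(\|h_K\|_{2,1}/r)^p$. Then $a_i^p\le M_1$ for $i\notin K$, and $\|h_K\|_{2,p}^p\le rM_1$. By (D.1) and convexity,

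$$\begin{aligned}
\|h_{K^c}\|_{2,1}&\le M_1^{\frac1p-1}(rM_1+R)\le r(M_1+R/r)^{\frac1p}\\
&\le3^{\frac1p-1}\Big[\|h_K\|_{2,1}+r^{1-\frac1p}\big(2^{\frac1p}\tau+\alpha^{\frac1p}H\big)\Big].
\end{aligned}$$

Since $\|h_K\|_{2,1}\le r^{1-1/q}H$, we get $\|h\|_{2,1}\le c_1H+c_2\tau\le c_1(H+C_4\tau)$.

If $H\le C_4\tau$, there is nothing to prove. Otherwise, (D.3) gives $\theta H\le C_1\|Ah\|_2$. With $G=\|A^{\mathsf T}Ah\|_{2,\infty}$, we have $\|Ah\|_2^2\le G\|h\|_{2,1}$, and so

$$H-C_4\tau\le\frac{H^2}{H+C_4\tau}\le C_3G.$$

The triangle inequality gives $G\le\varepsilon+\epsilon$ in the first noise setting and $G\le\sqrt{\max_id_i}\,(\varepsilon+\epsilon)$ in the second. □
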